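# The Implicit Bandwidth of Fisher–Rao Mirror Descent for Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

FRBary is a mirror descent algorithm for the unregularized Wasserstein barycenter whose iterates are densities, even when the barycenter has none. Its known guarantees concern the best objective value. We ask what the densities themselves look like, and show that the step sizes $\eta_k$ set an implicit bandwidth $h_k=(\eta_0+\dots+\eta_{k-1})^{-1/2}$. Suppose the step sizes are square summable but not summable. If one input is absolutely continuous and the barycenter has finite entropy, the densities converge in $L^1$. If all inputs are discrete, the whole sequence selects one barycenter, of maximal support, and the $k$th iterate is asymptotically its convolution with $\mathcal N(0,h_k^2I_d)$. The best objective gap is then asymptotic to $dh_k^2/2$. For $m$ samples from bounded densities, the output is asymptotically singular to the population barycenter if $mh_k^d\to0$, and it is $L^1$-consistent if $mh_k^d\to\infty$ and $d\ge5$. In dimensions 2 to 4, consistency holds up to a logarithm under a support condition.

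## 1 Introduction

Wasserstein barycenters (Agueh and Carlier, 2011) are a standard way to average distributions. Algorithms for the unregularized problem include subgradient methods on a fixed support (Cuturi and Doucet, 2014), fixed-point iterations (Álvarez-Esteban et al., 2016) and dual Sobolev gradient ascent (Kim et al., 2025). Xu, Zhu and Chen (2026) recently introduced FRBary, which repeatedly multiplies a density by the exponential of a negative multiple of the averaged Kantorovich potential. They prove that the best objective gap after $k$ steps is $O(\log k/\sqrt k)$, for continuous, discrete and mixed inputs.

One attraction of FRBary is that it returns a density without a separate smoothing step or a choice of bandwidth. An objective bound says little about that density, because the objective is weakly continuous and hardly sees fine oscillations. Convexity does not settle the matter either: even in Hilbert space, the gradient flow of a convex function can fail to converge strongly (Baillon, 1978). Xu et al. note that their analysis does not give convergence of the full sequence, even in $W_2$. For sampled inputs, the bounds of Carlier et al. (2024) and Li et al. (2026) concern other estimators and are also stated in $W_2$. This leaves the question: *which density does FRBary compute?*

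### 1.1 Our Contribution

We show that FRBary behaves like a Gaussian kernel smoother of an exact barycenter, with bandwidth $h_k$.

- **Continuous and mixed inputs.** Under the hypotheses that Xu et al. place on the inputs, the full sequence of densities converges in $L^1$. No regularity of the supports or of the transport maps is assumed.
- **Discrete inputs.** The full sequence converges, also when the barycenter is not unique. We identify the support of the limit, the shape of the iterates at scale $h_k$, and the best-iterate rate with its exact constant.
- **Sampled inputs.** The stopping time acts as a bandwidth. The threshold for consistency is the one that Devroye (1983) found for kernel density estimators.

Our results have the following limitations. We assume exact potentials and uniform initialization, and we give no rate in $L^1$. The schedule $\eta_k\propto(k+1)^{-1/2}$ is covered only for discrete inputs with a unique barycenter, and more slowly decaying schedules are not covered. The sampling threshold has a logarithmic gap for $2\le d\le4$, and for $d=1$ we state only the negative half.

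**Notations.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. We identify an absolutely continuous measure with its density, extended by zero outside $\Omega$. We write $K_r$ for the uniform probability density on the closed ball $B(0,r)$, and $\gamma$ for the standard Gaussian density. Constants $c,C>0$ may change from line to line and do not depend on $k$ or $m$.

## 2 Preliminaries

**Wasserstein barycenter.** Fix $\mu_1,\dots,\mu_n\in\mathcal P(\Omega)$ and positive weights $w_i$ that sum to one. A barycenter is a minimizer of
$$\mathcal E(\lambda)=\sum_{i=1}^n\frac{w_i}{2}W_2^2(\lambda,\mu_i),$$
and $\mathcal E^\star$ denotes the minimum. If one input is absolutely continuous, the barycenter $\lambda^\star$ is unique and has a density $\rho^\star$ (Agueh and Carlier, 2011). With $\bar y=\sum_iw_iy_i$, we have
$$\sum_iw_i\|x-y_i\|^2=\|x-\bar y\|^2+\sum_iw_i\|\bar y-y_i\|^2. \tag{1}$$
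Under any coupling of the inputs, the last sum has expectation at least $2\mathcal E^\star$. Hence, as in Álvarez-Esteban et al. (2016), if $X\sim\lambda$ is optimally coupled with each $Y_i\sim\mu_i$, then
$$\mathcal E(\lambda)-\mathcal E^\star\ge\tfrac12\mathbb E\|X-\bar Y\|^2. \tag{2}$$

**Kantorovich potentials.** We take potentials $\phi_{\lambda\to\mu}$ for the cost $\|x-y\|^2/2$ to be $c$-concave on $\Omega$. Such a function is $D$-Lipschitz and has oscillation at most $D^2/2$. The function $\|x\|^2/2-\phi_{\lambda\to\mu}(x)$ extends to a convex function on $\mathbb R^d$ with subgradients in $\Omega$.

**Empirical measures.** Let $\widehat\mu$ be the empirical measure of $m$ independent samples from $\mu\in\mathcal P(\Omega)$. We use two published bounds.

- If $d\ge5$, then $\mathbb EW_2^2(\widehat\mu,\mu)\le Cm^{-2/d}$ (Fournier and Guillin, 2015, Theorem 1).
- Suppose $\mu$ is concentrated on a connected open set with Lipschitz boundary, on which its density is bounded above and away from zero. Then $W_\infty(\widehat\mu,\mu)$ is $O_P((\log m)^{3/4}m^{-1/2})$ for $d=2$, and $O_P((\log m/m)^{1/d})$ for $d\ge3$ (García Trillos and Slepčev, 2015, Theorem 1.1).

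## 3 Mirror Descent and Its Bandwidth

Starting from the uniform density $\rho^0$ on $\Omega$, FRBary computes
$$\rho^{k+1}\propto\rho^k\exp(-\eta_kg_k),\qquad g_k=\sum_iw_i\phi_{\rho^k\to\mu_i}.$$
We write
$$t_k=\sum_{l<k}\eta_l,\qquad h_k=t_k^{-1/2},\qquad\Delta_k=\mathcal E(\rho^k)-\mathcal E^\star.$$

Let $\mathcal S_t$ be the set of positive continuous probability densities $\rho$ on $\Omega$ for which $\log\rho(x)+t\|x\|^2/2$ is convex. These sets increase with $t$. Each function $\|x\|^2/2-g_l(x)$ is convex, so
$$\rho^k\in\mathcal S_{t_k}$$
for all inputs and all step sizes.

If $\rho\in\mathcal S_t$, midpoint convexity gives $\rho(x)\le e^{t\|z\|^2/2}\sqrt{\rho(x+z)\rho(x-z)}$. Bounding the geometric mean by the arithmetic mean and averaging over $z$, we obtain
$$\rho(x)\le e^{tr^2/2}(\rho*K_r)(x)\qquad\text{whenever }B(x,r)\subset\Omega. \tag{3}$$
Thus $\rho^k$ has no peak much narrower than $h_k$. Our theorems show that it resolves the barycenter down to exactly this scale.

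Except in Proposition 4.3, we assume
$$\eta_k>0,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty. \tag{S}$$

**Relation to mirror descent on measures.** Chizat (2022), Yao et al. (2024) and Xu et al. (2026) treat singular minimizers by comparing the iterates with a mollified minimizer, which costs a logarithm. We compare with the atoms directly and cancel the diverging entropy against a lower bound valid on $\mathcal S_t$. Uniqueness of the limit then follows by an argument in the style of Opial (1967). We also compare with earlier iterates, a device used by Shamir and Zhang (2013).

**Comparison with penalized barycenters.** Bigot et al. (2019) add an entropy penalty to $\mathcal E$. Carlier et al. (2021, Proposition 3.5) show that the resulting minimizer has a semiconvex logarithm, the property we use here. The iterates of FRBary do not in general solve that penalized problem, so their accuracy has to be derived from the dynamics. The general principle that early stopping regularizes is classical for least squares (Yao et al., 2007).

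## 4 Convergence Analysis

All proofs are in the Appendix. We begin with a barycenter that has a density. The best gap is then $o(h_k^2)$. Almost everywhere differentiability of the transport maps turns this into a displacement of size $o(h_k)$, and (3) excludes oscillations at that scale.

**Theorem 4.1.** *Assume (S). Suppose that at least one input is absolutely continuous and that $\mathrm{KL}(\rho^\star\|\rho^0)<\infty$. Then $\|\rho^k-\rho^\star\|_1\to0$.*

For discrete inputs the densities cannot converge, but their asymptotic shape can be determined.

**Theorem 4.2.** *Assume (S), and let all inputs be finitely supported in the interior of $\Omega$. There is a barycenter $\lambda^\infty$ with the following properties.*

*(a) $\|\rho^k-\lambda^\infty*\mathcal N(0,h_k^2I_d)\|_1\to0$. In particular, $W_2(\rho^k,\lambda^\infty)\to0$.*

*(b) The support of $\lambda^\infty$ contains the support of every barycenter.*

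*(c) $\displaystyle\min_{0\le l\le k}\Delta_l=\frac{d+o(1)}{2t_k}$.*

Neither the kernel in (a) nor the constant in (c) depends on the inputs or the weights. For example, take $\eta_k=(k+1)^{-1/2}\log^{-\beta}(k+2)$ with $1/2<\beta<1$. The best gap is then asymptotic to $d\log^\beta k/(4\sqrt k)$, which is of smaller order than the bound of Xu et al.

Part (b) shows that the algorithm is biased against the sparse barycenters of Anderes et al. (2016). Let $\mu_1$ and $\mu_2$ be uniform on $m$ points of the horizontal and vertical axes of the plane, respectively. Every coupling yields a barycenter, so some barycenters have $m$ atoms. The limit of FRBary has $m^2$ atoms.

The schedule $(k+1)^{-1/2}$ of Xu et al. just fails (S). A localized version of the argument still applies to it.

**Proposition 4.3.** *Let the inputs be as in Theorem 4.2, and suppose that the barycenter is unique. Then (a) also holds for $\eta_k=\eta_0(k+1)^{-1/2}$, for any $\eta_0>0$.*

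We finally turn to point clouds sampled from densities. The target is now the barycenter $\rho^\star$ of the populations.

**Theorem 4.4.** *Assume (S), and let $\mu_1,\dots,\mu_n$ have bounded densities. Run FRBary on the empirical measures of $m$ independent samples from each $\mu_i$. Stop at a deterministic time $k=k(m)\to\infty$.*

*(a) If $mh_k^d\to0$, then $\|\rho^k-\rho^\star\|_1\to2$ in probability.*

*(b) If $d\ge5$ and $mh_k^d\to\infty$, then $\|\rho^k-\rho^\star\|_1\to0$ in probability.*

*(c) Let $2\le d\le4$. Suppose each $\mu_i$ is concentrated on a connected open set with Lipschitz boundary, on which its density is bounded away from zero. If $mh_k^d/(\log m)^{3/2}\to\infty$, then $\|\rho^k-\rho^\star\|_1\to0$ in probability.*

For $\eta_k=(k+1)^{-\alpha}$ with $1/2<\alpha<1$, the error therefore passes from $0$ to its largest possible value at about $m^{2/(d(1-\alpha))}$ iterations.

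Parts (b) and (c) need more than the proof of Theorem 4.1. The inputs change with $m$, so we only know that the gap is $O(h_k^2)$. The additional ingredient is that random translations of size $O(h_k)$ do not increase the objective at order $h_k^2$.

## 5 Conclusion

FRBary has a bandwidth, equal to the inverse square root of its accumulated step size. This bandwidth determines the shape of the output near atoms, the exact best-iterate rate for discrete inputs, and the time at which the algorithm overfits a sample. Rates in $L^1$ and more slowly decaying step sizes remain to be studied.

## A Technical Details

### A.1 Technical Lemmas

The first lemma is the usual mirror descent inequality, written so that it applies to singular measures.

**Lemma A.1.** *Let $C_0=D^4/32$. For every $\nu\in\mathcal P(\Omega)$,*
$$\eta_l\big(\mathcal E(\rho^l)-\mathcal E(\nu)\big)\le\int\log\frac{\rho^{l+1}}{\rho^l}\,d\nu+C_0\eta_l^2. \tag{4}$$
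*If $\Delta_b\le\Delta_l$ for all $b\le l\le k$, then $\mathrm{KL}(\rho^b\|\rho^k)\le C_0\sum_{l=b}^{k-1}\eta_l^2$.*

*Proof.* Kantorovich duality gives $\mathcal E(\rho^l)-\mathcal E(\nu)\le\int g_l\,d(\rho^l-\nu)$. Hoeffding's lemma gives $\log\int e^{-\eta_lg_l}\rho^l\le-\eta_l\int g_l\rho^l+C_0\eta_l^2$. Together they prove (4). For the second claim, take $\nu=\rho^b$ and sum over $b\le l<k$. ∎

Let $b(k)$ minimize $\Delta_l$ over the indices $l\le k$ with $t_l\ge t_k/2$. Under (S) we have $b(k)\to\infty$. Pinsker's inequality then gives, uniformly in the inputs,
$$\|\rho^k-\rho^{b(k)}\|_1\to0. \tag{5}$$
If $\nu$ has a density, summing (4) and using $\mathrm{KL}(\nu\|\rho^{k+1})\ge0$ gives
$$\sum_{l\le k}\eta_l\big(\mathcal E(\rho^l)-\mathcal E(\nu)\big)\le\mathrm{KL}(\nu\|\rho^0)+C_0\sum_{l\le k}\eta_l^2. \tag{6}$$
We also use the elementary bound
$$\|K_r(\cdot-x)-K_r(\cdot-x')\|_1\le\min\{2,\ d\|x-x'\|/r\}. \tag{7}$$

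**Lemma A.2.** *Let $f$ be positive, continuous and log-convex on $B(0,R)$, with $f(0)=1$. Put*
$$N=\int_{B(0,R)}f\gamma,\qquad P=N^{-1}f\gamma\,\mathbf 1_{B(0,R)},\qquad M=\int\|\xi\|^2P(\xi)\,d\xi.$$
*Then $N\ge\gamma(B(0,R))$ and $M\ge d-Ce^{-R^2/4}$. Along any sequence with $R\to\infty$, the convergence $M\to d$ implies $N\to1$, and $N\to1$ implies $\|P-\gamma\|_1\to0$.*

*Proof.* Let $\bar f(s)$ be the mean of $f$ over the sphere of radius $s$. It is an average of the even convex functions $(f(s\theta)+f(-s\theta))/2$. So $\bar f$ is convex and nondecreasing, with $\bar f(0)=1$. This gives the bound on $N$.

Let $S,S'$ be independent copies of the norm of a standard Gaussian vector conditioned on $B(0,R)$. Put $q=\bar f/\mathbb E\bar f(S)$. Then
$$2(M-\mathbb ES^2)=\mathbb E\big[(S^2-S'^2)(q(S)-q(S'))\big],$$
and the integrand is nonnegative. Since $\mathbb ES^2\ge d-Ce^{-R^2/4}$, the bound on $M$ follows.

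Suppose $M\to d$. Restricting the expectation to $\{S\ge s,\ S'\le1\}$ shows that $q(s)-q(1)\to0$ for each fixed $s\ge2$. By convexity, $q(1)-q(0)\le q(2)-q(1)\to0$. Markov's inequality for $P$ gives $1=\mathbb Eq(S)\le q(s)+M/s^2$. As $s$ is arbitrary, $\liminf q(0)\ge1$. Since $q(0)=\gamma(B(0,R))/N\le1$, we get $N\to1$.

Suppose $N\to1$, and let $p$ be a subgradient of $\log f$ at $0$. Then $f(\xi)\ge e^{\langle p,\xi\rangle}$, so by symmetry $N\ge\gamma(B(0,R))+c\|p\|^2$. Hence $p\to0$ and $\liminf P\ge\gamma$ pointwise. Dominated convergence gives $\|P-\gamma\|_1=2\int(\gamma-P)_+\to0$. ∎

For $\rho\in\mathcal S_t$ and $B(z,r)\subset\Omega$, the lemma applies to $f(\xi)=e^{\|\xi\|^2/2}\rho(z+\xi/\sqrt t)/\rho(z)$ with $R=r\sqrt t$. In this case $P$ is the law of $\sqrt t(X-z)$ when $X\sim\rho$ is conditioned on $B(z,r)$, and
$$N=\Big(\frac t{2\pi}\Big)^{d/2}\frac{\rho(B(z,r))}{\rho(z)}. \tag{8}$$

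The next lemma collects standard consequences of multimarginal duality.

**Lemma A.3.** *Let $\lambda^\star$ be a barycenter of arbitrary inputs. There are convex functions $u_i$ on $\mathbb R^d$, with $w_i^{-1}$-Lipschitz gradients valued in $\Omega$, such that $(\nabla u_i)_\#\lambda^\star=\mu_i$. The function*
$$g^\star(x)=\|x\|^2/2-\sum_iw_iu_i(x)$$
*is nonnegative and vanishes $\lambda^\star$-almost everywhere. If $\mu_i$ is absolutely continuous, there is also a finite convex function $v_i$ on $\mathbb R^d$ such that $(\nabla v_i)_\#\mu_i=\lambda^\star$ and $\nabla u_i\circ\nabla v_i=\mathrm{id}$ holds $\mu_i$-almost everywhere.*

*Proof.* Couple $X\sim\lambda^\star$ optimally with each $Y_i\sim\mu_i$. By (1) and (2), $X=\bar Y$, and $(Y_1,\dots,Y_n)$ maximizes $\mathbb E\|\bar Y\|^2/2$ among all couplings of the inputs. Duality for continuous costs on compact sets (Kellerer, 1984; Gangbo and Święch, 1998) gives continuous functions $v_i$ such that
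$$w_iv_i(y_i)=\max_{y_j\in\Omega,\ j\ne i}\Big\{\frac{\|\bar y\|^2}2-\sum_{j\ne i}w_jv_j(y_j)\Big\}$$
and $\sum_iw_iv_i(Y_i)=\|\bar Y\|^2/2$ almost surely. The display extends $v_i$ to a $w_i$-strongly convex function on $\mathbb R^d$. It also shows that $X\in\partial v_i(Y_i)$ almost surely.

Put $u_i(x)=\max_{y\in\Omega}\{\langle x,y\rangle-v_i(y)\}$. Its gradient is $w_i^{-1}$-Lipschitz, and $\nabla u_i(X)=Y_i$. Finally,
$$\sum_iw_iu_i(x)\le\max_{y\in\Omega^n}\{\langle x,\bar y\rangle-\|\bar y\|^2/2\}\le\|x\|^2/2,$$
with equality at $x=X$. ∎

In particular, $\lambda^\star(A)\le\mu_i(\nabla u_i(A))$ for compact $A$. So $\rho^\star$ is bounded whenever one input has a bounded density.

Following the variance inequality of Chewi et al. (2020), we express the gap through Bregman divergences. Define
$$c_i(x,x')=u_i(x)-u_i(x')-\langle\nabla u_i(x'),x-x'\rangle+g^\star(x)\ge0.$$
For $\sigma_1,\dots,\sigma_n\in\mathcal P(\Omega)$, put
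$$F(\nu)=\sum_iw_i\min_{X\sim\nu,\ X'\sim\sigma_i}\mathbb E\,c_i(X,X'). \tag{9}$$
The cost $c_i$ differs from $\|x-\nabla u_i(x')\|^2/2$ by a function of $x'$ and by $u_i(x)-\sum_jw_ju_j(x)$. The latter terms have weighted sum zero. So, up to an additive constant, $F$ is the barycenter functional of the inputs $(\nabla u_i)_\#\sigma_i$. If every $\sigma_i$ equals $\lambda^\star$, then $F=\mathcal E-\mathcal E^\star$.

A nonnegative function on $\mathbb R^d$ with Lipschitz gradient has a Lipschitz square root. With Minkowski's inequality, this gives
$$\big|\sqrt{c_i(x,x')}-\sqrt{c_i(y,x')}\big|\le C\|x-y\|,\qquad\big|\sqrt{F(\nu)}-\sqrt{F(\nu')}\big|\le CW_2(\nu,\nu'). \tag{10}$$

The functions $u_i$ need not be strongly convex. The following pointwise substitute suffices.

**Lemma A.4.** *Let $\mu_i$ be absolutely continuous.*

*(a) For $\lambda^\star$-almost every $x$, there is a symmetric matrix $A_i(x)$, with least eigenvalue $\alpha_i(x)>0$, such that*
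$$h^{-2}c_i(x+h\xi,x+h\xi')\to\tfrac12\langle A_i(x)(\xi-\xi'),\xi-\xi'\rangle$$
*locally uniformly in $(\xi,\xi')$ as $h\to0$.*

*(b) Consider a sequence $h\to0$ and random vectors $(X,X',X^\star)$ with $X^\star\sim\lambda^\star$. Suppose that $(X'-X^\star)/h\to0$ in probability and that $\limsup h^{-2}\mathbb Ec_i(X,X')\le\theta<\infty$. Then $\xi=(X-X^\star)/h$ satisfies*
$$\limsup\mathbb E\big[\alpha_i(X^\star)\min\{\|\xi\|,L\}^2\big]\le2\theta\qquad\text{for every }L>0.$$
*In particular, $\xi$ is tight, and it tends to zero in probability if $\theta=0$.*

*Proof.* (a) By Rademacher's theorem, all the maps $\nabla u_j$ are differentiable almost everywhere. Put $A_i=\nabla^2u_i$. The gradient of $g^\star$ vanishes on $\{g^\star=0\}$, so its Hessian vanishes almost everywhere on that set. The limit now follows by Taylor expansion. By the area formula, $\nabla u_i$ maps $\{\det A_i=0\}$ to a Lebesgue null set. Since $\mu_i$ is absolutely continuous, $\lambda^\star(\det A_i=0)=0$.

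(b) Fix $x$ as in (a). As $h\to0$ and $\xi'\to0$, we claim that
$$h^{-2}c_i(x+h\xi,x+h\xi')\ge\tfrac12\alpha_i(x)\min\{\|\xi\|,L\}^2-o(1)$$
uniformly in $\xi\in\mathbb R^d$. We may drop the nonnegative term $g^\star$. For $\|\xi\|\le L$, the claim follows from the expansion. It extends to $\|\xi\|>L$ because the Bregman divergence is nondecreasing in $\xi$ along rays from $\xi'$.

The error term can be taken bounded by $L^2/(2w_i)$. It tends to zero in probability at $x=X^\star$ and $\xi'=(X'-X^\star)/h$, because the law of $X^\star$ is fixed. Taking expectations proves the bound. The last assertions follow because $\alpha_i(X^\star)>0$ almost surely. ∎

The last lemma is a form of an estimate of Carlier et al. (2025).

**Lemma A.5.** *Let $v$ be convex on $\mathbb R^d$ and $L$-Lipschitz on $\Omega+B(0,3)$. For $\delta\le1$,*
$$\int_\Omega\operatorname{diam}\partial v(B(y,\delta))\,dy\le CL\delta.$$

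*Proof.* Let $p$ be the mean of $\nabla v$ over $B(y,2\delta)$. Let $q\in\partial v(x)$ with $x\in B(y,\delta)$. Monotonicity of $\partial v$ gives $\|\nabla v(x+z)-p\|\ge\|q-p\|/2$ for almost every $z$ within angle $\pi/3$ of $q-p$. By the Poincaré inequality,
$$\|q-p\|\le C\delta^{-d}\int_{B(y,2\delta)}\|\nabla v-p\|\le C\delta^{1-d}\,|\nabla^2v|(B(y,2\delta)).$$
Integrate in $y$. The measure $|\nabla^2v|$ is dominated by the distributional Laplacian of $v$. Integration by parts against a cutoff bounds its mass in $\Omega+B(0,2)$ by $CL$. ∎

### A.2 Proof of Theorem 4.1

Say that $\mu_1$ is absolutely continuous. By (6) with $\nu=\lambda^\star$, the series $\sum_l\eta_l\Delta_l$ converges. The indices $l\le k$ with $t_l\ge t_k/2$ have total step size at least $t_k/2-C$. Hence $t_k\Delta_{b(k)}\to0$.

Put $\rho=\rho^{b(k)}\in\mathcal S_{t_k}$ and $h=h_k$. By (9), there is a coupling of $X\sim\rho$ and $X^\star\sim\lambda^\star$ with $\mathbb Ec_1(X,X^\star)=o(h^2)$. Lemma A.4(b), with $X'=X^\star$, gives $(X-X^\star)/h\to0$ in probability.

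Fix $s>0$. By (7) and the convergence $\rho^\star*K_{sh}\to\rho^\star$ in $L^1$, we have $\|\rho*K_{sh}-\rho^\star\|_1\to0$. The $\rho$-mass within distance $sh$ of $\partial\Omega$ tends to zero, since $\lambda^\star(\partial\Omega)=0$. Therefore (3) yields
$$\limsup\|\rho-\rho^\star\|_1=2\limsup\int(\rho-\rho^\star)_+\le2(e^{s^2/2}-1).$$
Let $s\to0$ and apply (5). ∎

### A.3 Proof of Theorem 4.2

Let $\mathcal Z=\{\bar y:y_i\in\operatorname{supp}\mu_i\}$. This is a finite subset of the interior of $\Omega$, and by (2) it supports every barycenter. Choose $r>0$ such that the balls $B(z,2r)$, $z\in\mathcal Z$, are disjoint and lie in $\Omega$. Write $B_z=B(z,r)$.

**Step 1: a lower bound.** For $\rho\in\mathcal S_t$, let $M_z$ and $N_z$ be the quantities of Lemma A.2 for the ball $B_z$. By (2),
$$2t\big(\mathcal E(\rho)-\mathcal E^\star\big)\ge\sum_z\rho(B_z)M_z+tr^2\rho\Big(\Omega\setminus\bigcup_zB_z\Big)\ge d-Ce^{-ct}. \tag{11}$$

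**Step 2: a renormalized entropy.** For $z\in\mathcal Z$ and a barycenter $\nu$, put
$$a_k(z)=(2\pi/t_k)^{d/2}\rho^k(z),\qquad H_k(\nu)=-\sum_z\nu(z)\log a_k(z).$$
By (8), $a_k(z)=\rho^k(B_z)/N_z\le2\rho^k(B_z)$ for large $k$. So $H_k(\nu)$ is bounded below.

Put $\varepsilon_k=t_k\Delta_k-d/2$. From (4) and $\log(t_{k+1}/t_k)\le\eta_k/t_k$, we obtain
$$H_{k+1}(\nu)\le H_k(\nu)-\frac{\eta_k}{t_k}\varepsilon_k+C_0\eta_k^2.$$
By (11), $\varepsilon_k\ge-Ce^{-ct_k}$. Also $\sum_k\eta_ke^{-ct_k}<\infty$, because the steps are bounded. It follows that $H_k(\nu)$ has a finite limit for every barycenter $\nu$, and that
$$\sum_{k\ge1}\frac{\eta_k}{t_k}|\varepsilon_k|<\infty.$$

**Step 3: the exact rate.** Fix $\theta\in[1/2,1)$. Over the indices $l\le k$ with $t_l\ge\theta t_k$, the weights $\eta_l/t_l$ sum to at least $1-\theta-o(1)$. So one of these indices has $\varepsilon_l=o(1)$, which gives $\limsup t_k\Delta_{b(k)}\le d/(2\theta)$.

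Every $\rho^l$ with $l\le k$ lies in $\mathcal S_{t_k}$, so (11) gives the matching lower bound. Letting $\theta\to1$ proves (c) and shows that $t_k\Delta_b\to d/2$, where $b=b(k)$. Applying (11) to $\rho^b$ with $t=t_b\le t_k$ then gives
$$t_b\Delta_b\to d/2,\qquad t_b/t_k\to1.$$

**Step 4: the limit and the profile.** Take any subsequence along which $\rho^b$ converges weakly. Its limit $\lambda$ is a barycenter.

Inequality (11) for $\rho^b$ and $t_b$ is asymptotically an equality. Hence $M_z\to d$ whenever $\lambda(z)>0$. For these $z$, Lemma A.2 gives $a_b(z)\to\lambda(z)$, and the rescaled conditional law on $B_z$ tends to $\gamma$ in $L^1$. For the other $z$, we have $a_b(z)\le2\rho^b(B_z)\to0$. Thus, for every barycenter $\nu$,
$$\lim_kH_k(\nu)=-\sum_z\nu(z)\log\lambda(z). \tag{12}$$
The left side is finite, so $\operatorname{supp}\nu\subset\operatorname{supp}\lambda$.

If $\lambda'$ is another subsequential limit, then (12) also holds with $\lambda'$ in place of $\lambda$. Taking $\nu=\lambda$ in both identities gives $\mathrm{KL}(\lambda\|\lambda')=0$. So there is a single limit $\lambda^\infty$, and it satisfies (b). The convergence of the masses and of the conditional laws gives
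$$\|\rho^b-\lambda^\infty*\mathcal N(0,h_b^2I_d)\|_1\to0.$$
Part (a) follows from (5) and $h_b/h_k\to1$. ∎

### A.4 Proof of Proposition 4.3

Keep $\mathcal Z$ and $r$ as above, and let $\lambda^\star$ be the barycenter. The bound $\rho^k(z)\le Ct_k^{d/2}$ on $\mathcal Z$ still holds. Summing (4) with $\nu=\lambda^\star$ gives
$$\sum_{l\le k}\eta_l\Delta_l\le C\log k. \tag{13}$$

Put $r_k=k^{-1/10}$. Let $b$ minimize $\Delta_l$ over $k-k^{9/10}\le l\le k$. Then $\Delta_b\le Ck^{-2/5}\log k=o(r_k^2)$, and Lemma A.1 gives $\|\rho^b-\rho^k\|_1\to0$. By (2) and uniqueness of the barycenter,
$$\rho^k(B(z,r_k))\to\lambda^\star(z)\qquad\text{for all }z\in\mathcal Z. \tag{14}$$

Fix an atom $z$ of $\lambda^\star$ and take $k$ large. Let $M_k$ and $N_k$ be the quantities of Lemma A.2 for $\rho^k$, $t_k$ and $B(z,r_k)$. Let $\mathbb E_k$ denote expectation under $\rho^k$ conditioned on this ball.

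The weighted mean of the optimal maps is $\bar T_k=\mathrm{id}-\nabla g_k$, and it takes values in $\mathcal Z$. Convexity of $\|x\|^2/2-g_k(x)$ gives, for almost every $x$,
$$g_k(x)-g_k(z)\ge\tfrac12\|x-z\|^2+\langle z-\bar T_k(x),x-z\rangle.$$
If $x\in B(z,r_k)$ and $\bar T_k(x)\ne z$, then $\|x-\bar T_k(x)\|\ge r$. By (2), such points have $\rho^k$-mass at most $C\Delta_k$. Using (14), we get
$$\mathbb E_k[g_k-g_k(z)]\ge\frac{M_k}{2t_k}-Cr_k\Delta_k.$$

The balls decrease, and $g_k$ oscillates by at most $2Dr_k$ on $B(z,r_k)$. So (8) and Hoeffding's lemma give
$$\log\frac{N_{k+1}}{N_k}\le\frac{d\eta_k}{2t_k}+\log\mathbb E_ke^{-\eta_k(g_k-g_k(z))}\le-\frac{\eta_k}{2t_k}(M_k-d)+C\eta_kr_k\Delta_k+C\eta_k^2r_k^2.$$
The last term is summable, and so is the preceding one, by (13) on dyadic blocks. Since $r_k\sqrt{t_k}\asymp k^{3/20}$, Lemma A.2 shows that $(M_k-d)_-$ is summable and that $\log N_k$ is bounded below.

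Hence $N_k$ converges and $\sum_k\eta_k|M_k-d|/t_k<\infty$. As $\sum_k\eta_k/t_k=\infty$, we have $M_k\to d$ along a subsequence. Lemma A.2 identifies the limit of $N_k$ as $1$, and then gives the Gaussian profile along the whole sequence. Together with (14), this proves (a). ∎

### A.5 Stability under Perturbed Inputs

The consistency statements rest on the following deterministic result. All objects in it other than the $\mu_i$ and the step sizes may depend on an index $m\to\infty$. The functions $u_i$ and $c_i$ are those of the fixed inputs $\mu_i$.

**Lemma A.6.** *Assume (S), and let all $\mu_i$ have bounded densities. Run FRBary on inputs $(\nabla u_i)_\#\sigma_i$ up to a time $k\to\infty$, and put $h=h_k$. Suppose there are couplings of $X_i^\star\sim\lambda^\star$ and $X_i'\sim\sigma_i$ such that*
$$(X_i'-X_i^\star)/h\to0\ \text{ in probability},\qquad\mathbb Ec_i(X_i^\star,X_i')=o(h^2). \tag{15}$$
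*Then $\|\rho^k-\rho^\star\|_1\to0$.*

*Proof.* Put $t=t_k=h^{-2}$ and let $F$ be as in (9). The density $\rho^\star$ is bounded and $F(\lambda^\star)=o(1/t)$. So (6) gives
$$\sum_{l\le k}\eta_lF(\rho^l)\le C. \tag{16}$$

Fix a compact set $\Gamma$ of positive measure in the interior of $\Omega$, on which $\rho^\star$ and $\alpha_1$ are bounded away from zero. Its mass $\lambda^\star(\Gamma)$ can be arbitrarily close to one. By Scheffé's lemma, it suffices to prove that $\rho^k\to\rho^\star$ in measure on $\Gamma$. For this we may pass freely to subsequences. Constants may depend on $\Gamma$.

**Step 1: running best iterates.** For rational $\tau\in(0,1]$, let $b_\tau$ be the first minimizer of $F(\rho^l)$ over the indices with $\sqrt t\le t_l\le\tau t$. Put $\rho_\tau=\rho^{b_\tau}\in\mathcal S_{\tau t}$. The index $b_\tau$ is nondecreasing in $\tau$ and tends to infinity with $m$. By Lemma A.1, $\|\rho_1-\rho^k\|_1\to0$.

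By (16), we may assume that $tF(\rho_\tau)\to e(\tau)<\infty$ for every rational $\tau$. The function $e$ is nonincreasing. Splitting (16) into dyadic ranges of $t_l$ gives $\sum_j2^{-j}e(2^{-j})<\infty$. Hence
$$\tau e(\tau)\to0\quad\text{along }\tau=2^{-j}. \tag{17}$$

For $\tau<\tau'$, sum (4) over $b_\tau\le l<b_{\tau'}$. The indices with $t_l\le\tau t$ satisfy $F(\rho^l)\ge F(\rho_\tau)$. The others satisfy $F(\rho^l)\ge F(\rho_{\tau'})$ and have total step size at most $(\tau'-\tau)t$. So, uniformly in $\nu\in\mathcal P(\Omega)$,
$$\int\log\frac{\rho_{\tau'}}{\rho_\tau}\,d\nu\ge-(\tau'-\tau)\big(e(\tau)-e(\tau')\big)-t\big(F(\nu)-F(\rho_\tau)\big)_+-o(1). \tag{18}$$

**Step 2: limits of the log-densities.** Fix $\tau$. Let $X\sim\rho_\tau$ be coupled with each $X_i'$ optimally for $c_i$, and glue on the couplings (15). By Lemma A.4, each $(X-X_i^\star)/h$ is tight. Write $X^\star=X_1^\star$ and $\xi=(X-X^\star)/h$.

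We may assume that $\xi\mathbf 1_\Gamma(X^\star)$ converges in law. By Lemma A.4, the limit has second moment at most $Ce(\tau)$. In particular,
$$p_L:=\limsup_m\mathbb P(X^\star\in\Gamma,\ \|\xi\|>L)=o(L^{-2})\quad\text{as }L\to\infty. \tag{19}$$

By Fubini's theorem,
$$\mathbb E\big[(\rho_\tau*K_h)(X);\ \|\xi\|\le L\big]\le(L+1)^d\|\rho^\star\|_\infty.$$
Since $B(X,h)\subset\Omega$ with probability tending to one, (3) shows that $\rho_\tau(X)$ is tight. In other words, the densities $\rho_\tau$ are uniformly integrable.

Let $U$ be uniform on $B(0,L)$ and independent of everything else. Lusin's theorem now gives the following property.

> (L) For every fixed real Borel function $f$, the variables $f(X)$, $f(X+hU)$, $f(X_i^\star)$ and $f(X_i^\star+hU)$ differ by $o_P(1)$.

In particular, $\rho_\tau(\Gamma)\to\lambda^\star(\Gamma)$.

Next, let $\chi\in[0,1]$ be a Lipschitz cutoff that equals one on $\Gamma$ and has compact support in the interior of $\Omega$. The distributional Laplacian of $\log\rho_\tau$ is at least $-d\tau t$. Testing against $\chi^2\rho_\tau$ shows that $J=\int\chi^2\|\nabla\log\rho_\tau\|^2\rho_\tau$ satisfies $J\le d\tau t+C\sqrt J$. So the variable $W=h\|\nabla\log\rho_\tau(X)\|\mathbf 1_\Gamma(X)$ satisfies $\mathbb EW^2\le2d\tau+o(1)$.

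Put $\ell_\tau=\log(\rho_\tau/\rho^\star)$ on $\Gamma$. Combine the tangent inequality at $X$ for the convex function $\log\rho_\tau+\tau t\|\cdot\|^2/2$ with (L) and with $1+\log s\le s$. On the event $\{X^\star\in\Gamma\}$, this gives
$$1-\ell_\tau(X^\star)\le\frac{\rho^\star\mathbf 1_\Gamma}{\rho_\tau}(X)+W\|\xi\|+\frac\tau2\|\xi\|^2+o_P(1).$$
The first term on the right has expectation $\lambda^\star(\Gamma)$. Moreover, $\int_\Gamma\exp(\ell_\tau)\,d\lambda^\star\to\lambda^\star(\Gamma)$.

Hence $\ell_\tau$ is tight under $\lambda^\star(\cdot\mid\Gamma)$. By a diagonal argument, we may assume that under this measure the family $(\ell_\tau)_\tau$ converges jointly in law to some $(\Lambda_\tau)_\tau$. Fatou's lemma and the Cauchy–Schwarz inequality show that $\Lambda_\tau$ is integrable, with
$$\mathbb E\exp(\Lambda_\tau)\le1,\qquad\mathbb E\Lambda_\tau\ge-C\big(\sqrt{\tau e(\tau)}+\tau e(\tau)\big). \tag{20}$$

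**Step 3: smoothing on $\Gamma$ does not raise the objective.** Fix $L$, and let $\nu_0$ be the law of $X+hU\mathbf 1_\Gamma(X)$. It lies in $\mathcal P(\Omega)$ for large $m$. We claim that
$$F(\nu_0)\le F(\rho_\tau)+o(h^2). \tag{21}$$

Fix $i$, and let $\kappa(x,\cdot)$ be a version of the conditional law of $X_i'$ given $X_i^\star=x$. Given all the variables so far, draw $X''$ from $\kappa(X_i^\star+hU,\cdot)$.

Translation is continuous in $L^1$. So exchanging the two coordinates of $(X_i^\star,X_i^\star+hU)$ changes its law by $o(1)$ in total variation. The same is then true of exchanging the two pairs $(X_i^\star,X_i')$ and $(X_i^\star+hU,X'')$. In particular, $(X''-X_i^\star-hU)/h\to0$ in probability. By Lemma A.4(a) at the point $X_i^\star$, there is a sequence $\varepsilon\to0$ such that
$$c_i(X+hU,X'')\le c_i(X,X_i')+\varepsilon h^2 \tag{22}$$
with probability tending to one.

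Let $\mathcal A$ be the event that (22) holds and $X\in\Gamma$. Let $\beta$ be the law of $(X_i',X'')$ restricted to $\mathcal A$, and let $\beta^\top$ be its transpose. By (L), $\mathcal A$ differs with probability $o(1)$ from the event $\{X_i^\star\in\Gamma,\ X_i^\star+hU\in\Gamma\}$, which is invariant under the exchange. Hence $\beta-\beta^\top\to0$ in total variation.

Using an auxiliary uniform variable, choose $\mathcal A'\subset\mathcal A$ on which $(X_i',X'')$ has the symmetric law $\beta\wedge\beta^\top$. Then $\mathbb P(\{X\in\Gamma\}\setminus\mathcal A')\to0$. By symmetry, the variable equal to $X''$ on $\mathcal A'$ and to $X_i'$ elsewhere has law exactly $\sigma_i$. Couple it with $X+hU\mathbf 1_\Gamma(X)$. The cost compares with $c_i(X,X_i')$ as follows.

- On $\{X\notin\Gamma\}$, it is unchanged.
- On $\mathcal A'$, it rises by at most $\varepsilon h^2$.
- On the remaining event, of probability $o(1)$, it rises by at most $CLh\sqrt{c_i(X,X_i')}+CL^2h^2$, by (10).

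Since $\mathbb Ec_i(X,X_i')=O(h^2)$, the Cauchy–Schwarz inequality proves (21).

**Step 4: $\mathbb E\Lambda_\tau$ is nondecreasing.** Let $\tau<\tau'$ and $\ell=\log(\rho_{\tau'}/\rho_\tau)$. Under $\lambda^\star(\cdot\mid\Gamma)$, the function $\ell$ converges in law to the integrable variable $\Lambda_{\tau'}-\Lambda_\tau$. We can therefore let $M\to\infty$ so slowly with $m$ that $\bar\ell=\ell\,\mathbf 1_{\Gamma\cap\{|\ell|\le M\}}$ is uniformly integrable. Then
$$\int\bar\ell\,d\lambda^\star\to\lambda^\star(\Gamma)\,\mathbb E(\Lambda_{\tau'}-\Lambda_\tau).$$

Let $\mathcal B_0=\{X\in\Gamma,\ X^\star\in\Gamma,\ \|\xi\|\le L\}$, and let $q$ be the density of $X+hU$ restricted to $\mathcal B_0$. On this event, $\|X-x\|\le Lh$ implies $\|X^\star-x\|\le2Lh$. Thus $q\le2^d\|\rho^\star\|_\infty$. By (7), (L) and the tightness of $\xi$,
$$\lim_{L\to\infty}\limsup_m\|q-\rho^\star\mathbf 1_\Gamma\|_1=0. \tag{23}$$

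Let $\mathcal B=\mathcal B_0\cap\{X+hU\in\Gamma,\ |\ell(X+hU)|\le M\}$, and let $\nu$ be the law of $X+hU\mathbf 1_{\mathcal B}$. By (L) and the bound on $q$, the probability $p=\mathbb P(\{X\in\Gamma\}\setminus\mathcal B)$ is at most $p_L+o(1)$. Also $W_2(\nu,\nu_0)\le Lh\sqrt p$. So (10), (19) and (21) give
$$\lim_{L\to\infty}\limsup_m\,t\big(F(\nu)-F(\rho_\tau)\big)_+=0.$$

Now decompose
$$\int\ell\,d\nu=\int_{\Omega\setminus\Gamma}\ell\,\rho_\tau+\mathbb E\big[\ell(X);\ \{X\in\Gamma\}\setminus\mathcal B\big]+\int\bar\ell\,q.$$
The first term is at most $\rho_{\tau'}(\Omega\setminus\Gamma)-\rho_\tau(\Omega\setminus\Gamma)=o(1)$. The second is at most $p\log(1/p)$, by Jensen's inequality and $\mathbb E\exp(\ell(X))=1$. In the third, we may replace $q$ by $\rho^\star$ as $m\to\infty$ and then $L\to\infty$. This uses (23), the uniform bound on $q$, and the uniform integrability of $\bar\ell$.

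Substituting into (18), we obtain
$$\lambda^\star(\Gamma)\,\mathbb E(\Lambda_{\tau'}-\Lambda_\tau)\ge-(\tau'-\tau)\big(e(\tau)-e(\tau')\big).$$
Sum this over a partition of $[\tau,1]$ into $j$ equal intervals. The right sides add up to at least $-e(\tau)/j$. Letting $j\to\infty$ gives $\mathbb E\Lambda_1\ge\mathbb E\Lambda_\tau$.

**Step 5: conclusion.** By (17) and (20), $\mathbb E\Lambda_1\ge0$. Hence $\mathbb E[\exp(\Lambda_1)-1-\Lambda_1]\le0$, which forces $\Lambda_1=0$ almost surely. So $\rho_1\to\rho^\star$ in measure on $\Gamma$. By Step 1, the same holds for $\rho^k$. ∎

### A.6 Proof of Theorem 4.4

Write $h=h_k$, and let $\widehat\mu_i$ be the empirical measures.

**Parts (b) and (c).** Put $\sigma_i=(\nabla v_i)_\#\widehat\mu_i$. By Lemma A.3, $\sigma_i$ is the empirical measure of $m$ independent samples from $\lambda^\star$, and $(\nabla u_i)_\#\sigma_i=\widehat\mu_i$ almost surely. By Lemma A.6, it suffices to show that every subsequence has a further subsequence along which (15) holds for almost every sample.

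In case (b), the first bound of Section 2 gives $W_2(\sigma_i,\lambda^\star)=o_P(h)$. Since $c_i(X_i^\star,X_i')\le\|X_i^\star-X_i'\|^2/(2w_i)$, the $W_2$-optimal couplings satisfy (15) along such a subsequence.

In case (c), the second bound of Section 2 gives couplings of $Y\sim\mu_i$ and $\widehat Y\sim\widehat\mu_i$ with $\|Y-\widehat Y\|\le\delta=o_P(h)$. Put $X_i^\star=\nabla v_i(Y)$ and $X_i'=\nabla v_i(\widehat Y)$. Given the sample, Lemma A.5 yields $\mathbb E\|X_i^\star-X_i'\|\le C\delta$. Convexity of $u_i$ then gives
$$\mathbb Ec_i(X_i^\star,X_i')\le\mathbb E\langle Y-\widehat Y,X_i^\star-X_i'\rangle\le C\delta^2.$$
This again verifies (15).

**Part (a).** Put $\delta=m^{-1/d}$, so that $h=o(\delta)$. Here $\Delta_l$ denotes the gap for the empirical inputs. Since the densities are bounded,
$$\mathbb E\int\widehat\mu_i(B(y,s))\,d\widehat\mu_i(y)\le\frac1m+Cs^d\qquad\text{for all }s>0. \tag{24}$$

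We first bound the gap. Let $\widehat\lambda$ be a barycenter of the empirical inputs. Let $\nu$ be the law of $(1-h)X+hV$, where $X\sim\widehat\lambda$ and $V\sim\rho^0$ are independent. By (1), the gap of $\nu$ is at most $D^2h^2/2$.

The density of $\nu$ at $(1-h)X+hV$ is at most $Ch^{-d}\widehat\lambda(B(X,Ch))$. By Lemma A.3, $\widehat\mu_1$ is the image of $\widehat\lambda$ under a $w_1^{-1}$-Lipschitz map. Jensen's inequality and (24) therefore give
$$\mathrm{KL}(\nu\|\rho^0)\le\log\Big(Ch^{-d}\int\widehat\mu_1(B(y,Ch))\,d\widehat\mu_1(y)\Big)\le d\log(\delta/h)+O_P(1).$$
By (6), the index $b=b(k)$ satisfies $\Delta_b\le Ch^2(\log(\delta/h)+O_P(1))=o_P(\delta^2)$. Let $T_i$ be the optimal map from $\rho^b$ to $\widehat\mu_i$, and put $\bar T=\sum_iw_iT_i$. By (2),
$$\int\|x-\bar T(x)\|^2\rho^b(x)\,dx=o_P(\delta^2). \tag{25}$$

We next show that $\bar T$ mostly takes only $O(m)$ values. Fix $R\ge1$, and cover $\Omega$ by $O(m)$ disjoint cubes of diameter $\delta$. Call a cube *bad* if its image under some $T_i$ has diameter greater than $R\delta$. By Lemma A.5, the bad cubes occupy volume at most $C/R$ in $\Omega$.

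Call a sample point *crowded* if more than $R^{d+1}$ points of its own sample lie within distance $R\delta$ of it. By (24), the expected fraction of crowded points is at most $C/R$. In a cube that is not bad, each $T_i$ takes at most $R^{d+1}$ uncrowded values. So there is a set of at most $C_Rm$ points that contains $\bar T(x)$ whenever $x$ lies outside the bad cubes and no $T_i(x)$ is crowded.

Fix $\varepsilon>0$. Let $A$ be the part of $\Omega$ covered by the bad cubes and by the balls of radius $\varepsilon\delta$ around these points. Since $\rho^\star$ is bounded,
$$\lambda^\star(A)\le C/R+C_R\varepsilon^d.$$
On the other hand, $(T_i)_\#\rho^b=\widehat\mu_i$ and (25) give
$$\mathbb E\rho^b(\Omega\setminus A)\le C/R+o(1).$$
We have $\|\rho^b-\rho^\star\|_1\ge2(\rho^b(A)-\lambda^\star(A))$. Letting $m\to\infty$, then $\varepsilon\to0$, and then $R\to\infty$ shows that $\mathbb E\|\rho^b-\rho^\star\|_1\to2$. This distance never exceeds $2$, so it converges to $2$ in probability. By (5), the same holds for $\rho^k$. ∎
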